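\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fs}{\mathfrak{s}}

\begin{document}

\title[Insensitizing backward stochastic parabolic equations]{When one localized control insensitizes a backward stochastic parabolic equation with dynamic boundary conditions}
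\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear backward stochastic parabolic equations with dynamic boundary conditions, bounded adapted coefficients, zero nominal terminal state, and sources that decay rapidly at the terminal time. The only control is localized and acts in the drift. Suppose that the sentinel measures the state, with or without its martingale integrand, on a regular open subset $\OO$ of the closed domain. We prove that insensitizing controls exist for all coefficients if the control region contains the relative boundary of $\OO$, and only if its closure does. In particular, the total energy can be insensitized from any open set, whereas the classical overlap condition is not sufficient for local sentinels, even with arbitrarily small coefficients. Overlap is sufficient when the martingale integrand is measured in the whole bulk. The positive results come from Carleman estimates in which the It\^o corrections of a forward and a backward equation cancel.
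\end{abstract}
\maketitle

\section{Introduction and Main Results}
A control is called insensitizing if it makes a given measurement of the state, the sentinel, stationary with respect to errors in the data. For stochastic parabolic equations with general coefficients, the usual constructions combine a localized control in the drift with further controls that act on the noise everywhere. Here we ask when the localized control alone is enough for a backward equation. The answer involves a geometric condition quite different from the deterministic one.

We first fix the notation. Let $T>0$, let $G\subset\R^N$, $N\ge2$, be a bounded connected open set with smooth boundary $\Gamma$, and let $G_0\subset G$ be open and nonempty. Set
\[
Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0 .
\]
The indicator of a set $D$ is $\chi_D$. \emph{Interiors and boundaries of subsets of $\overline G$ are taken relative to $\overline G$.} Thus $\overline G$ itself has empty boundary.

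Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}$. For a Banach space $H$, we write $L^2_\cF(0,T;H)$ and $L^\infty_\cF(0,T;H)$ for the spaces of square integrable and of essentially bounded adapted processes, and $L^2_{\cF_T}(\Omega;H)$ for the square integrable $\cF_T$-measurable random variables. The state space is $\LL=L^2(G,dx)\times L^2(\Gamma,d\sigma)$.

The controlled equation is
\begin{equation}\label{state}
\begin{cases}
dy+\Delta y\,dt=(\xi_1+a_1y+a_2Y+\chi_{G_0}u)\,dt+Y\,dW(t)&\text{in }Q,\\
dy_\Gamma+\Delta_\Gamma y_\Gamma\,dt-\partial_\nu y\,dt=(\xi_2+b_1y_\Gamma+b_2\widehat Y)\,dt+\widehat Y\,dW(t)&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)|_{t=T}=(\tau_1\widehat y_T,\tau_2\widehat y_{T,\Gamma}).
\end{cases}
\end{equation}
Here $\nu$ is the outer normal, $\Delta_\Gamma$ is the Laplace--Beltrami operator, $\xi=(\xi_1,\xi_2)\in L^2_\cF(0,T;\LL)$ is a given source and $u\in L^2_\cF(0,T;L^2(G_0))$ is the control. The nominal terminal state is zero. Its perturbation is described by the unknown $(\widehat y_T,\widehat y_{T,\Gamma})\in L^2_{\cF_T}(\Omega;\LL)$ and the small numbers $\tau_1,\tau_2$. The coefficients satisfy
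\begin{equation}\label{coef}
a_1,a_2\in L^\infty_\cF(0,T;L^\infty(G)),\qquad b_1,b_2\in L^\infty_\cF(0,T;L^\infty(\Gamma)).
\end{equation}

Given open, possibly empty, sets $\cO_1,\cO_2\subset G$ and $\cO_{\Gamma1},\cO_{\Gamma2}\subset\Gamma$ (open in $\Gamma$), the sentinel is
\begin{equation}\label{Phi}
\Phi=\frac12\,\E\int_0^T\Big(\int_{\cO_1}y^2\,dx+\int_{\cO_{\Gamma1}}y_\Gamma^2\,d\sigma+\int_{\cO_2}Y^2\,dx+\int_{\cO_{\Gamma2}}\widehat Y^2\,d\sigma\Big)dt .
\end{equation}
We put $\OO_i=\cO_i\cup\cO_{\Gamma i}$, and let $\cS$ be the closure of $\OO_1\cup\OO_2$. Insensitizing \eqref{Phi}, by one or several controls, is the first open problem listed by Baroun, Boulite, Elgrou and Oukdach in \cite[Section 6]{BBEO}.

\begin{df}\label{def}
The control $u$ \emph{insensitizes} $\Phi$ if
\[
\frac{\partial\Phi}{\partial\tau_1}\Big|_{\tau_1=\tau_2=0}=\frac{\partial\Phi}{\partial\tau_2}\Big|_{\tau_1=\tau_2=0}=0\qquad\text{for all }(\widehat y_T,\widehat y_{T,\Gamma})\in L^2_{\cF_T}(\Omega;\LL).
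\]
We say that \emph{property} (I) holds if there are $M,C>0$ such that, whenever the right-hand side below is finite, there is an insensitizing control with
\[
|u|_{L^2_\cF(0,T;L^2(G_0))}\le C\,\big|e^{M/(T-t)^2}\xi\big|_{L^2_\cF(0,T;\LL)} .
\]
\end{df}

Our first result concerns sentinels that measure $Y$ in the whole bulk.

\begin{thm}\label{T1}
Let $\cO_2=G$ and $G_0\cap\cO_1\ne\emptyset$. Then \textup{(I)} holds for all coefficients \eqref{coef} and all $\cO_{\Gamma1},\cO_{\Gamma2}$.
\end{thm}

For a sentinel carried by one region, the second result identifies the control regions that work for all coefficients, up to the difference between $G_0$ and $\overline{G_0}$.

\begin{thm}\label{T2}
Let $\OO$ be a nonempty relatively open subset of $\overline G$. Suppose that $\OO_1=\OO$, and that $\OO_2=\OO$ or $\OO_2=\emptyset$.
\begin{enumerate}[\upshape(i)]
\item If $\partial\OO\subset G_0$, then \textup{(I)} holds for all coefficients \eqref{coef}. For $\OO=\overline G$, this applies to every $G_0$.
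\item If $\OO$ is the interior of its closure and $\partial\OO\not\subset\overline{G_0}$, then \textup{(I)} fails for some coefficients \eqref{coef}.
\end{enumerate}
\end{thm}

The third result allows arbitrary observation sets. It shows that overlap is sufficient for the simplest coefficients, and that this is unstable under perturbation.

\begin{thm}\label{T3}
\leavevmode
\begin{enumerate}[\upshape(i)]
\item If $G_0\cap\cO_1\neq\emptyset$, $a_2=b_2=0$, and $a_1,b_1$ are deterministic, then \textup{(I)} holds.
\item Let $\partial\cS\not\subset\overline{G_0}$ and $a_1=b_1=b_2=0$. For every $m\in\mathbb N$ and $\varepsilon>0$ there is a coefficient $a_2$, with $|a_2|_{L^\infty_\cF(0,T;C^m(\overline G))}\le\varepsilon$, for which \textup{(I)} fails. More precisely, in the space of $\xi\in L^2_\cF(0,T;\LL)$ vanishing for $t\notin(T/2,3T/4)$, the sources that admit an insensitizing control form a meagre set.
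\end{enumerate}
\end{thm}

Insensitizing controls go back to Lions \cite{Lions}. For the heat equation, approximate and exact ones were obtained by Bodart and Fabre \cite{BF} and by de Teresa \cite{dT} when the control and observation regions overlap. Dynamic boundary conditions are treated in \cite{ZYG,SCM}. For forward stochastic equations we refer to \cite{YS,BBEO,BEMR,BER}. The last three papers use additional controls on the noise throughout the domain, and their removal is raised as a question in \cite[Remark 1.3]{BBEO} and in \cite{BER}. The earlier work closest to ours is that of X.~Liu \cite{Liu}, who obtained insensitizing controls for a backward equation with Dirichlet conditions from an improved Carleman estimate for forward equations.

For \eqref{state}, insensitization means bringing the solution of a \emph{forward} stochastic equation to zero almost surely (Proposition \ref{red}). The Carleman estimate of Tang and Zhang \cite{TZ}, and its version with dynamic boundary conditions \cite{BBEM}, achieve this with a control on the noise. A drift control alone is known to suffice under special assumptions, such as coefficients independent of $x$ \cite{Lu} or analytic in $x$ on a torus \cite{LW}. Huang and Z.~Liu \cite{HL} recently showed that it does not suffice in general, even for a smooth deterministic coefficient. Theorems \ref{T1} and \ref{T2}(i) show that the forward component of the insensitizing cascade can nevertheless be brought to zero by one localized control, with coefficients that are only bounded and adapted. To our knowledge, neither this nor the geometric obstruction in Theorem \ref{T3}(ii) was known.

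Some comments on the statements and proofs follow.

\begin{rmk}
A larger sentinel can be easier to insensitize. Take balls $G_0\Subset\cO_1\Subset G$, and let the other three sets be empty. Then (I) holds for zero coefficients and fails for some arbitrarily small $a_2$. It holds for all coefficients once we add $\frac12\E\int_QY^2$ to $\Phi$, or replace $\OO_1$ by $\overline G$.
\end{rmk}

\begin{rmk}
The weighted identity of \cite{TZ} contains an It\^o correction, which is an indefinite quadratic form in the noise. It enters with opposite signs for forward and backward equations. We treat the two equations together, and the corrections cancel when the noises agree. A mismatch between the noises is moved into the drift by a damped auxiliary equation. When $\OO_2=\emptyset$ the noises do not agree even approximately, but the combination $p-2Aq$ of the adjoint states restores the cancellation.
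\end{rmk}

Section \ref{s2} describes the functional setting, and Section \ref{s3} the dual formulation. The Carleman and observability estimates are proved in Section \ref{s4}. The positive results are deduced in Section \ref{s5}, and the negative ones are proved in Section \ref{s6}.

\section{Functional setting and well-posedness}\label{s2}
From now on an element of $\LL$ is denoted by one letter and viewed as a function on $\overline G$, with the measure $dx+d\sigma$. The inner product is $\langle\cdot,\cdot\rangle$. For a process $v$ and a set $D\subset\overline G$, put
\[
\|v\|_D^2=\E\int_0^T\!\!\int_D|v|^2,\qquad \|v\|^2=\|v\|_G^2+\|v\|_\Gamma^2 .
\]
We write $\alpha,\beta,\chi_i$ for multiplication by $(a_1,b_1)$, $(a_2,b_2)$, $\chi_{\OO_i}$.

Let $\HH^k=\{(v,v_\Gamma)\in H^k(G)\times H^k(\Gamma):v_\Gamma=v|_\Gamma\}$. The operator
\[
Av=(-\Delta v,\,-\Delta_\Gamma v+\partial_\nu v),\qquad D(A)=\HH^2,
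\]
is self-adjoint and nonnegative in $\LL$. Its quadratic form is $\fa(v)=\int_G|\nabla v|^2+\int_\Gamma|\nabla_\Gamma v|^2$, with domain $\HH^1$; see \cite{MMS}. Its resolvent is compact. We fix an orthonormal basis of eigenfunctions and denote by $\Pi_n$ the projection onto the first $n$ of them. For $\zeta\in C^2(\overline G)$, the commutator
\[
[A,\zeta]v=\big(-2\nabla\zeta\cdot\nabla v-v\Delta\zeta,\ -2\nabla_\Gamma\zeta\cdot\nabla_\Gamma v-v\Delta_\Gamma\zeta+v\,\partial_\nu\zeta\big)
\]
is bounded from $\HH^1$ to $\LL$.

We work with the equations
\begin{align}
dp&=(Ap+F)\,dt+P\,dW,\label{B}\\
dq&=(-Aq+f)\,dt+g\,dW.\label{F}
\end{align}
In a weak solution, $p$ and $q$ are adapted and belong to $L^2(\Omega;C([0,T];\LL))\cap L^2_\cF(0,T;\HH^1)$, while $F,P,f,g\in L^2_\cF(0,T;\LL)$. We recall \cite[Theorems 2.1 and 2.2]{BBEM}.

\begin{thm}\label{wp}
Let $F_0,f_0,g_0\in L^2_\cF(0,T;\LL)$.
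\begin{enumerate}[\upshape(i)]
\item Equation \eqref{B}, with $F=\alpha p+\beta P+F_0$ and $p(T)\in L^2_{\cF_T}(\Omega;\LL)$ given, has a unique weak solution, and $\sup_t\E|p(t)|_{\LL}^2+\|P\|^2\le C(\E|p(T)|^2_{\LL}+\|F_0\|^2)$.
\item Equation \eqref{F}, with $f=f_0-\alpha q$, $g=g_0-\beta q$ and $q(0)=0$, has a unique weak solution, and $\sup_t\E|q(t)|^2_{\LL}\le C(\|f_0\|^2+\|g_0\|^2)$.
\end{enumerate}
\end{thm}

These energy estimates hold on subintervals of $[0,T]$ with a uniform constant. We also need a standard regularity property.

\begin{lm}\label{reg}
If $(p,P)$ solves \eqref{B} and $p(T)=0$, then $p\in L^2_\cF(0,T;\HH^2)$ and $P\in L^2_\cF(0,T;\HH^1)$. If $q$ solves \eqref{F}, $q(0)=0$ and $g\in L^2_\cF(0,T;\HH^1)$, then $\|Aq\|^2\le\|f\|^2+\E\int_0^T\fa(g)\,dt$. In these cases It\^o's formula for $\fa(p)$ and $\fa(q)$ holds in expectation.
\end{lm}
\begin{proof}
It\^o's formula for $\fa(\Pi_np)$ and $\fa(\Pi_nq)$ gives
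\[
\|A\Pi_np\|^2+\E\int_0^T\fa(\Pi_nP)\,dt\le\|F\|^2,\qquad \|A\Pi_nq\|^2\le\|f\|^2+\E\int_0^T\fa(g)\,dt .
\]
Let $n\to\infty$, first in these bounds and then in the formulas themselves.
\end{proof}

\section{Reduction of the insensitizing control problem}\label{s3}
The adjoint system is the cascade
\begin{equation}\label{adj}
\begin{cases}
dp=(Ap+\alpha p+\beta P)\,dt+P\,dW,&p(T)=p_T\in L^2_{\cF_T}(\Omega;\LL),\\
dq=(-Aq-\alpha q+\chi_1p)\,dt+(\chi_2P-\beta q)\,dW,&q(0)=0 .
\end{cases}
\end{equation}

\begin{prop}\label{red}
Let $(y,Y)$ solve \eqref{state} with $\tau_1=\tau_2=0$, and let
\[
dz=(-Az-\alpha z+\chi_1y)\,dt+(\chi_2Y-\beta z)\,dW,\qquad z(0)=0 .
\]
Then $u$ insensitizes $\Phi$ if and only if $z(T)=0$ almost surely. This holds if and only if
\begin{equation}\label{mom}
\E\int_0^T\langle\xi+\chi_{G_0}u,\,q\rangle\,dt=0\qquad\text{for every solution of \eqref{adj}.}
\end{equation}
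\end{prop}
\begin{proof}
The derivatives of the state with respect to $\tau_1$ and $\tau_2$ are the solutions $(p,P)$ of the first equation in \eqref{adj} with $p_T=(\widehat y_T,0)$ and $p_T=(0,\widehat y_{T,\Gamma})$. Hence $u$ is insensitizing exactly when
\[
D(p_T):=\E\int_0^T\big(\langle\chi_1y,p\rangle+\langle\chi_2Y,P\rangle\big)dt
\]
vanishes for all $p_T$. It\^o's formula for $\langle z,p\rangle$ and for $\langle y,q\rangle$ gives
\[
\E\langle z(T),p_T\rangle=D(p_T)=-\E\int_0^T\langle\xi+\chi_{G_0}u,q\rangle\,dt .\qedhere
\]
\end{proof}

\section{Carleman estimates and the observability inequality}\label{s4}

\subsection{Weights and a stationary inequality}
Fix nonempty open sets $G_1\Subset G_2\Subset G$. By \cite{FI}, there is $\psi\in C^4(\overline G)$ with
\[
\psi>0\ \text{in }G,\qquad\psi=0\ \text{on }\Gamma,\qquad|\nabla\psi|\ge c_0>0\ \text{in }\overline G\setminus G_1 .
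\]
We normalize it so that $|\nabla\psi|\le1$. For $\lambda,\mu\ge1$, set
\[
\gamma=\frac1{t^2}+\frac1{(T-t)^2},\qquad \ell=\lambda\gamma\big(e^{\mu\psi}-2e^{\mu|\psi|_\infty}\big),\qquad\theta=e^\ell,\qquad\rho=\lambda\mu\gamma e^{\mu\psi}.
\]
These functions do not depend on $x$ along $\Gamma$, and $\partial_\nu\ell=-|\nabla\ell|$ there.

In Subsections 4.1--4.3, the constants $C,c>0$ are independent of $\lambda$ and $\mu$, and $C_\mu$ is independent of $\lambda$. The symbol $o(1)$ denotes a quantity that tends to zero as $\lambda\to\infty$ with $\mu$ fixed, uniformly in $(t,x)$ and in the functions being estimated. All statements there are for $\mu\ge\mu_0$ and $\lambda\ge\lambda_0(\mu)$, with $\mu_0$ and $\lambda_0(\mu)$ large enough. Since $\gamma\ge T^{-2}$ and $|\gamma'|\le2\gamma^{3/2}$, we have
\begin{equation}\label{w}
\nabla\ell=\rho\nabla\psi,\qquad\nabla\rho=\mu\rho\nabla\psi,\qquad\rho^{-1}=o(1),\qquad|\ell_t|+|\rho_t|=o(1)\rho^{3/2}.
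\end{equation}

On $\HH^2$, split $L=\theta A\theta^{-1}$ into its symmetric and skew-symmetric parts, $L=S+K$:
\[
Sv=\big(-\Delta v-|\nabla\ell|^2v,\ -\Delta_\Gamma v+\partial_\nu v\big),\qquad Kv=\big(2\nabla\ell\cdot\nabla v+v\Delta\ell,\ |\nabla\ell|v\big).
\]
Define
\[
\fn(v)=|Sv|^2_{\LL}+\mu\int_G\big(\rho^3v^2+\rho|\nabla v|^2\big)+\int_\Gamma\big(\rho^3v^2+\rho|\partial_\nu v|^2\big).
\]
The next lemma is a fixed-time form of the computations in \cite{FI,MMS}.

\begin{lm}\label{static}
For $t\in(0,T)$ and $v\in\HH^2$, we have $\fn(v)\le C\langle Sv,Lv\rangle+C\mu\int_{G_1}\rho^3v^2$.
\end{lm}
\begin{proof}
Integration by parts gives
\begin{align*}
\int_GSv\,Kv={}&2\int_G\Big(\nabla^2\ell(\nabla v,\nabla v)+\nabla^2\ell(\nabla\ell,\nabla\ell)v^2\Big)+\int_\Gamma\Big(|\nabla\ell||\partial_\nu v|^2+|\nabla\ell|^3v^2\Big)\\
&+\int_Gv\,\nabla\Delta\ell\cdot\nabla v-\int_\Gamma\Delta\ell\,v\,\partial_\nu v-\int_\Gamma|\nabla\ell||\nabla_\Gamma v|^2 .
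\end{align*}
The second line is $o(1)\fn(v)$, because $|\Delta\ell|+|\nabla\Delta\ell|\le C_\mu\rho$ and
$\int_\Gamma\rho|\nabla_\Gamma v|^2=\int_\Gamma\rho v(Sv-\partial_\nu v)$. Also $\int_\Gamma Sv\,Kv=o(1)\fn(v)$. Next,
\begin{equation}\label{grad}
\int_G\rho|\nabla v|^2=\int_G\big(\rho|\nabla\ell|^2v^2+\rho v\,Sv-v\nabla\rho\cdot\nabla v\big)+\int_\Gamma\rho v\,\partial_\nu v\le\int_G\rho^3v^2+o(1)\fn(v).
\end{equation}
Using $\nabla^2\ell=\mu\rho\,\nabla\psi\otimes\nabla\psi+\rho\nabla^2\psi$, we obtain
\[
\langle Sv,Lv\rangle\ge|Sv|_{\LL}^2+\int_G\big(2\mu|\nabla\psi|^4-C\big)\rho^3v^2+c\int_\Gamma\big(\rho^3v^2+\rho|\partial_\nu v|^2\big)-o(1)\fn(v).
\]
Take $\mu c_0^4\ge C$, add $2\mu\int_{G_1}\rho^3v^2$ to both sides, and use \eqref{grad} once more.
\end{proof}

For processes we use the quantities
\begin{gather*}
\cN(p)=\E\int_0^T\fn(\theta p)\,dt,\qquad \cM(h)=\|\rho\theta h\|_G^2+\|\rho^{3/4}\theta h\|^2_\Gamma,\\
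\cI(q)=\mu\|\rho^{3/2}\theta q\|_G^2+\mu\|\rho^{1/2}\theta\nabla q\|_G^2+\|\rho^{3/2}\theta q\|_\Gamma^2 .
\end{gather*}
By \eqref{w}, $\cI(q)\le C\cN(q)$.

We shall truncate in time as follows. Take $c_\delta\in C_c^\infty(0,T)$ with $0\le c_\delta\le1$, $c_\delta=1$ on $(\delta,T-\delta)$ and $|c_\delta'|\le C/\delta$. Then $|c_\delta'|\le C\rho$. Multiplying \eqref{B} and \eqref{F} by $c_\delta$ adds $c_\delta'p$ and $c_\delta'q$ to the drifts. By dominated convergence, $\|\rho^k\theta c_\delta'q\|\to0$ as $\delta\to0$ whenever $\|\rho^{k+1}\theta q\|<\infty$, and likewise for $p$. For weak solutions on $[0,T]$ this condition holds for every $k$. By Fatou's lemma, it is therefore enough to prove Proposition \ref{match}, Lemma \ref{mart} and Theorems \ref{CA} and \ref{CB} for solutions that vanish near $t=0$ and $t=T$.

\subsection{Cancellation of the It\^o corrections}

\begin{prop}\label{match}
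Let $(p,P)$ and $q$ solve \eqref{B} and \eqref{F} on every compact subinterval of $(0,T)$. Assume that $g=P$ and $\|\rho\theta p\|+\|\rho\theta q\|<\infty$. Then
\[
\cN(p)+\cN(q)\le C\Big(\|\theta F\|^2+\|\theta f\|^2+\mu\|\rho^{3/2}\theta p\|_{G_1}^2+\mu\|\rho^{3/2}\theta q\|_{G_1}^2\Big).
\]
\end{prop}
\begin{proof}
After truncation, Lemma \ref{reg} gives $p\in L^2_\cF(0,T;\HH^2)$ and $P\in L^2_\cF(0,T;\HH^1)$, and then $q\in L^2_\cF(0,T;\HH^2)$. The processes $w=\theta p$ and $v=\theta q$ satisfy
\begin{equation}\label{conj}
dw=(Lw+\ell_tw+\theta F)\,dt+\theta P\,dW,\qquad dv=(-Lv+\ell_tv+\theta f)\,dt+\theta P\,dW .
\end{equation}
Let $\fs(v)=\fa(v)-\int_G|\nabla\ell|^2v^2$ be the quadratic form of $S$. It\^o's formula for $\fs(w)$ and $\fs(v)$ gives
\begin{align*}
0&=\E\int_0^T\Big(2\langle Sw,\ Lw+\ell_tw+\theta F\rangle-\int_G\partial_t|\nabla\ell|^2\,w^2+\fs(\theta P)\Big)dt,\\
0&=\E\int_0^T\Big(2\langle Sv,-Lv+\ell_tv+\theta f\rangle-\int_G\partial_t|\nabla\ell|^2\,v^2+\fs(\theta P)\Big)dt .
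\end{align*}
The term $\fs(\theta P)$ disappears on subtracting. By \eqref{w}, the terms with a time derivative of the weight are $o(1)(\cN(p)+\cN(q))$. Thus
\[
\E\int_0^T\big(\langle Sw,Lw\rangle+\langle Sv,Lv\rangle\big)dt\le\|Sw\|\,\|\theta F\|+\|Sv\|\,\|\theta f\|+o(1)\big(\cN(p)+\cN(q)\big).
\]
Lemma \ref{static} and Young's inequality finish the proof.
\end{proof}

The quantity $\cN(p)$ also controls the martingale integrand.

\begin{lm}\label{mart}
Every weak solution of \eqref{B} satisfies
\[
\|\theta P\|^2\le o(1)\big(\cN(p)+\|\theta F\|^2\big),\qquad\|\rho^{3/4}\theta P\|_\Gamma^2\le o(1)\cN(p)+2\cN(p)^{1/2}\|\theta F\| .
\]
\end{lm}
\begin{proof}
Truncate, and let $w=\theta p$. Since $\langle Kw,w\rangle=0$, It\^o's formula gives
\[
\|\theta P\|^2=-2\E\int_0^T\langle Sw+\ell_tw+\theta F,w\rangle\,dt,
\]
and the first bound follows from \eqref{w}. Applying It\^o's formula to $\int_\Gamma\rho^{3/2}w^2$, with the surface component of \eqref{conj}, we get
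\[
\|\rho^{3/4}\theta P\|^2_\Gamma=-\E\int_\Sigma\Big((\rho^{3/2})_tw^2+2\rho^{3/2}\big(|\nabla_\Gamma w|^2+|\nabla\ell|w^2+w\,\partial_\nu w+\ell_tw^2+\theta Fw\big)\Big).
\]
The terms with $|\nabla_\Gamma w|^2$ and $|\nabla\ell|w^2$ are nonpositive. The term with $F$ is at most $2\cN(p)^{1/2}\|\theta F\|$. The others are $o(1)\cN(p)$.
\end{proof}

\subsection{Carleman estimates for coupled systems}
The noises in \eqref{adj} are different, and their difference has no spatial regularity. We remove it with a damped equation. The damping is weaker on $\Gamma$ than in $G$, which is what yields the lower power of $\rho$ in the surface part of $\cM$. Let $\Lambda$ be multiplication by $4\rho^2$ in $G$ and by $4\rho^{3/2}$ on $\Gamma$.

\begin{lm}\label{damp}
Let $0\le k\le2$. Let $h$ vanish near $t=0$ and belong to $L^2_\cF(0,T';\LL)$ for all $T'<T$. In each case below, $r$ is the solution on $[0,T)$ that vanishes near $t=0$.
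\begin{enumerate}[\upshape(i)]
\item If $dr=-(A+\Lambda)r\,dt+h\,dW$, then
\[
\|\rho^k\theta\Lambda r\|^2+\|\rho^{k+3/4}\theta\nabla r\|_G^2\le C\cM(\rho^kh).
\]
\item If $r_t+Ar+4\rho^2r=h$, then
\[
\|\rho^{k+2}\theta r\|+\|\rho^k\theta Ar\|+\|\theta A(\rho^kr)\|\le C\|\rho^k\theta h\|.
\]
\end{enumerate}
\end{lm}
\begin{proof}
We integrate over $(0,T')$, discard the term at $T'$, which has the favourable sign, and let $T'\to T$. Put $\omega_0=\rho^{2k+2}\theta^2$.

(i) Let $\omega>0$ be a weight that does not depend on $x$ along $\Gamma$. It\^o's formula for $\langle\omega r,r\rangle$ gives
\begin{equation}\label{en}
\begin{aligned}
\E\int_Q\Big(2\omega|\nabla r|^2+(2\Lambda\omega-\Delta\omega-\omega_t)r^2\Big)+\E\int_\Sigma(2\Lambda\omega+\partial_\nu\omega-\omega_t)r^2\le\|\omega^{1/2}h\|^2 .
\end{aligned}
\end{equation}
Let $\ell_\Gamma(t)$ be the value of $\ell$ on $\Gamma$, and choose
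\[
\omega=\omega_0\big(1-\mathsf e+\rho^{-1/2}\big),\qquad\mathsf e=e^{-6(\ell-\ell_\Gamma)}\in(0,1].
\]
In $G$, \eqref{w} gives $\Delta\omega+\omega_t=\omega_0|\nabla\ell|^2(4-16\mathsf e)+o(1)\rho^2\omega_0$. Hence
\[
2\Lambda\omega-\Delta\omega-\omega_t\ge\rho^2\omega_0\big(4(1-\mathsf e)+12|\nabla\psi|^2\mathsf e-o(1)\big)\ge c\rho^2\omega_0,
\]
since $|\nabla\psi|\ge c_0$ outside $G_1$ and $\mathsf e=o(1)$ in $G_1$. On $\Gamma$ we have
\[
\omega=\rho^{-1/2}\omega_0,\qquad 2\Lambda\omega=8\rho\omega_0,\qquad\partial_\nu\omega\ge-(6+o(1))\rho\omega_0,\qquad\omega_t=o(1)\rho\omega_0 .
\]
So the surface coefficient in \eqref{en} is at least $\rho\omega_0$. As $\rho^{-1/2}\omega_0\le\omega\le2\omega_0$ in $G$, this proves (i).

(ii) Repeat the computation with $\omega=\omega_0$ and damping $4\rho^2$. Both coefficients of $r^2$ in \eqref{en} are now at least $3\rho^2\omega_0$, and the right-hand side is replaced by $2\E\int\langle\omega_0h,r\rangle\,dt$. Therefore
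\[
\|\rho^{k+2}\theta r\|+\|\rho^{k+1}\theta\nabla r\|_G\le C\|\rho^k\theta h\| .
\]
The commutators of $A$ with the weights contain no tangential derivatives on $\Gamma$. Hence $\|[A,\rho^k\theta]r\|$ and $\|\theta[A,\rho^k]r\|$ obey the same bound. The function $v=\rho^k\theta r$ solves
\[
v_t+Av=\rho^k\theta h-4\rho^2v+(\rho^k\theta)_t\,r+[A,\rho^k\theta]r,
\]
so $\|Av\|\le C\|\rho^k\theta h\|$ by Lemma \ref{reg}. Finally, $\rho^k\theta Ar$ and $\theta A(\rho^kr)$ differ from $Av$ by these commutators.
\end{proof}

\begin{thm}\label{CA}
All weak solutions of \eqref{B} and \eqref{F} satisfy
\[
\cN(p)+\cI(q)\le C\Big(\|\theta F\|^2+\|\theta f\|^2+\cM(g-P)+\mu\|\rho^{3/2}\theta p\|_{G_1}^2+\mu\|\rho^{3/2}\theta q\|_{G_1}^2\Big).
\]
\end{thm}
\begin{proof}
Truncate, and let $r$ be given by Lemma \ref{damp}(i) with $h=g-P$. With $k=0$ and $\rho\ge\mu^2$, that lemma gives $\|\theta\Lambda r\|^2+\cI(r)\le C\cM(g-P)$. Moreover
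\[
d(q-r)=\big(-A(q-r)+f+\Lambda r\big)dt+P\,dW .
\]
Apply Proposition \ref{match} to $p$ and $q-r$, and use $\cI(q)\le2\cI(q-r)+2\cI(r)$.
\end{proof}

For $p=0$, this is a variant of the forward estimates in \cite{Liu,BBEM}. For $q=0$, it is a variant of the backward estimates in \cite{TZ,BBEM}. The new feature is that only the \emph{difference} $g-P$ appears.

The second estimate exploits the coupling in the drift. If $dp=Ap\,dt+P\,dW$ and $q_t+Aq=p$, then $p-2Aq$ solves the forward equation with noise $P$. This is the basis of the following result.

\begin{thm}\label{CB}
Let $(p,P)$ be a weak solution of \eqref{B}, and let $q$ be a weak solution of
\[
dq=(-Aq+p+f)\,dt+g\,dW .
\]
Then
\[
\cN(p)+\cI(\rho^{3/2}q)\le C\Big(\|\theta F\|^2+\|\rho^2\theta f\|^2+\cM(\rho^2g)\Big)+C_\mu\Big(\|\rho^{3/2}\theta p\|^2_{G_2}+\|\rho^{7/2}\theta q\|^2_{G_2}\Big).
\]
\end{thm}
\begin{proof}
Truncate, so that $p\in L^2_\cF(0,T;\HH^2)$. Write the right-hand side as $C\mathcal R+C_\mu\mathcal U$.

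\emph{Step 1. Removing the rough terms.} Define $r,r_1$, both vanishing near $t=0$, by
\[
dr=-(A+\Lambda)r\,dt+g\,dW,\qquad\partial_tr_1+Ar_1+4\rho^2r_1=f+\Lambda r .
\]
Lemma \ref{damp} with $k=2$ gives
\begin{equation}\label{rr}
\|\rho^2\theta\Lambda r\|^2+\|\rho^4\theta r_1\|^2+\|\theta A(\rho^2r_1)\|^2\le C\mathcal R .
\end{equation}
The process $q_1=q-r-r_1$ vanishes near $t=0$ and satisfies
\begin{equation}\label{q1}
\partial_tq_1+Aq_1=p+4\rho^2r_1 .
\end{equation}
The right-hand side lies in $L^2_\cF(0,T';\HH^2)$ for $T'<T$, so we may apply $A$ to \eqref{q1}. It follows that $z=p-2Aq_1$ solves
\[
dz=\big(-Az+F-8A(\rho^2r_1)\big)dt+P\,dW\qquad\text{on }[0,T).
\]
We can rewrite \eqref{q1} as $\partial_tq_1+Aq_1+4\rho^2q_1=p+4\rho^2(q-r)$. Lemma \ref{damp}(ii) with $k=3/2$ and \eqref{rr} then show that $\|\rho^{3/2}\theta z\|<\infty$. By Proposition \ref{match},
\begin{equation}\label{J}
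J:=\cN(p)+\cN(z)\le C\mathcal R+C_\mu\mathcal U+C\mu\|\rho^{3/2}\theta\Delta q_1\|^2_{G_1}<\infty .
\end{equation}

\emph{Step 2. The local term.} In $G$ we have $2\Delta q_1=z-p$, and so
\[
\|\rho^{3/2}\theta\Delta q_1\|_G^2+\|\rho^{1/2}\theta\nabla\Delta q_1\|^2_G\le CJ .
\]
Let $\zeta\in C_c^\infty(G_2)$ equal $1$ on $G_1$, and put $U=\|\rho^{7/2}\theta q_1\|^2_{G_2}$. Integration by parts gives
\begin{align*}
\|\zeta\rho^{3/2}\theta\Delta q_1\|_G^2&=-\E\int_Q\nabla(\zeta^2\rho^3\theta^2\Delta q_1)\cdot\nabla q_1\le CJ^{1/2}\|\zeta\rho^{5/2}\theta\nabla q_1\|_G,\\
\|\zeta\rho^{5/2}\theta\nabla q_1\|_G^2&=\E\int_Q\Big(\tfrac12q_1^2\,\Delta(\zeta^2\rho^5\theta^2)-\zeta^2\rho^5\theta^2q_1\Delta q_1\Big)\le CU+CJ^{1/2}U^{1/2}.
\end{align*}
By Young's inequality, the last term in \eqref{J} is at most $J/2+C_\mu U$. By \eqref{rr}, $U\le3\,\mathcal U+o(1)\mathcal R$. Hence
\begin{equation}\label{Np}
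\cN(p)\le C\mathcal R+C_\mu\mathcal U .
\end{equation}

\emph{Step 3. The estimate of $q$.} The process $\hat q=\rho^{3/2}q$ solves \eqref{F} with noise $\rho^{3/2}g$ and source
\[
\rho^{3/2}(p+f)+(\rho^{3/2})_t\,q+[A,\rho^{3/2}]q .
\]
After multiplication by $\theta$, the last two terms have squared norm $o(1)\cI(\hat q)$. Theorem \ref{CA}, applied to $\hat q$ and the zero solution of \eqref{B}, gives
\[
\cI(\hat q)\le C\|\rho^{3/2}\theta p\|^2+C\mathcal R+C_\mu\mathcal U .
\]
Since $\|\rho^{3/2}\theta p\|^2\le\cN(p)$, the result follows from \eqref{Np}.
\end{proof}

\begin{rmk}\label{shift}
The constants above depend on $\gamma$ only through the bounds $\gamma\ge T^{-2}$ and $|\gamma'|\le2\gamma^{3/2}$. The estimates therefore hold on any interval $(t_0,T)$, $0\le t_0<T$, with $\gamma=(t-t_0)^{-2}+(T-t)^{-2}$ and with constants and thresholds independent of $t_0$.
\end{rmk}

\subsection{Observability inequality}
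From here on, constants may depend on the coefficients and on the sets. We begin with a local estimate.

\begin{lm}\label{loc}
Let $\mathcal K\subset G_0\cap\cO_1$ be compact. The solutions of \eqref{adj} satisfy
\[
\E\int_0^T\!\!\int_{\mathcal K}(T-t)^6\big(p^2+|\nabla p|^2+|\nabla q|^2\big)\le C\|q\|_{G_0}^2 .
\]
For solutions on $(t_0,T)$ with arbitrary $q(t_0)$, the same holds on that interval with the weight $(t-t_0)^6(T-t)^6$, and $C$ is independent of $t_0$.
\end{lm}
\begin{proof}
Let $\zeta_0\in C_c^\infty(G_0\cap\cO_1)$ be nonnegative and equal to $1$ on $\mathcal K$. Put $\zeta=(T-t)\zeta_0$, or $\zeta=(t-t_0)(T-t)\zeta_0$ in the second case. It\^o's formula for $\int_G\zeta^6p^2$ gives $\|\zeta^3\nabla p\|_G\le C\|\zeta^2p\|$. In It\^o's formula for $\int_G\zeta^4pq$, the terms with $a_1$ and $a_2$ cancel, leaving
\[
\|\zeta^2p\|^2+\|\zeta^2\chi_2P\|^2=-\E\iint q\Big(p\,(\partial_t+\Delta)\zeta^4+2\nabla\zeta^4\cdot\nabla p\Big)\le C\|q\|_{G_0}\|\zeta^2p\| .
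\]
Finally, It\^o's formula for $\int_G\zeta^4q^2$ gives $\|\zeta^2\nabla q\|_G^2\le C(\|q\|_{G_0}^2+\|\zeta^2p\|^2+\|\zeta^2\chi_2P\|^2)$.
\end{proof}

\begin{prop}\label{obs}
Under the hypotheses of Theorem \ref{T1}, Theorem \ref{T2}\textup{(i)} or Theorem \ref{T3}\textup{(i)}, there are $M,C>0$ such that all solutions of \eqref{adj} satisfy
\begin{equation}\label{O}
\big\|e^{-M/(T-t)^2}q\big\|\le C\|q\|_{G_0}.
\end{equation}
\end{prop}
\begin{proof}
In all cases $G_0\cap\cO_1\neq\emptyset$. For Theorem \ref{T2}(i), this is because either $\OO=\overline G$ or $G_0$ contains a point of $\partial\OO$. Choose $G_1\Subset G_2\Subset G_0\cap\cO_1$. Steps 1--3 deal with Theorems \ref{T1} and \ref{T2}(i).

\emph{Step 1. Localization.} For Theorem \ref{T1}, put $\eta=1$ and $\eta_0=\eta_1=0$. For Theorem \ref{T2}(i), take $\eta_0\in C_c^\infty(G_0)$ equal to $1$ near the compact set $\partial\OO$, and put
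\[
\eta=(1-\eta_0)\chi_\OO,\qquad\eta_1=1-\eta_0-\eta .
\]
These functions are smooth on $\overline G$. The gradient of $\eta$ has compact support in $G_0\cap\cO_1$, and that of $\eta_1$ has compact support in $G_0$.

We have $\eta_1\chi_1=\eta_1\chi_2=0$ and, in the sense of forms, $\langle Aq,\eta_1^2q\rangle=\fa(\eta_1q)-\int_G|\nabla\eta_1|^2q^2$. It\^o's formula for $|\eta_1q|^2_{\LL}$ and Gronwall's lemma thus give
\begin{equation}\label{out}
\|\eta_0q\|+\|\eta_1q\|\le C\|q\|_{G_0}.
\end{equation}
The triple $(\tilde p,\tilde P,\tilde q)=\eta\,(p,P,q)$ solves \eqref{adj} with the additional drifts $F_0=-[A,\eta]p$ in the first equation and $f_0=[A,\eta]q$ in the second. By Lemma \ref{loc},
\begin{equation}\label{src}
\|(T-t)^3F_0\|+\|(T-t)^3f_0\|+\|(T-t)^3\tilde p\|_{G_2}\le C\|q\|_{G_0}.
\end{equation}

\emph{Step 2. Absorption.} Put $F=\alpha\tilde p+\beta\tilde P+F_0$. The two bounds of Lemma \ref{mart} give, in turn,
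\begin{equation}\label{abs}
\begin{aligned}
\|\theta F\|^2&\le o(1)\cN(\tilde p)+C\|\theta F_0\|^2,\\
\|\rho^{3/4}\theta\tilde P\|_\Gamma^2&\le o(1)\cN(\tilde p)+C\cN(\tilde p)^{1/2}\|\theta F_0\| .
\end{aligned}
\end{equation}

Suppose first that $\cO_2=G$ or $\OO_2=\OO$. Then $\chi_2\tilde P=\tilde P$ in $G$, so the noise $g=\chi_2\tilde P-\beta\tilde q$ satisfies
\[
\cM(g-\tilde P)\le o(1)\cI(\tilde q)+2\|\rho^{3/4}\theta\tilde P\|^2_\Gamma .
\]
Also $\|\theta(\chi_1\tilde p-\alpha\tilde q)\|^2=o(1)(\cN(\tilde p)+\cI(\tilde q))$. We apply Theorem \ref{CA} and absorb these terms by means of \eqref{abs} and Young's inequality.

Suppose next that $\OO_2=\emptyset$. Since $\chi_1\tilde p=\tilde p$ on $\overline G$, Theorem \ref{CB} applies with $f=f_0-\alpha\tilde q$ and $g=-\beta\tilde q$. Here
\[
\|\rho^2\theta\alpha\tilde q\|^2+\cM(\rho^2\beta\tilde q)\le\big(\mu^{-1}|a_2|_\infty^2+o(1)\big)\,\cI(\rho^{3/2}\tilde q).
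\]
The constant multiplying these terms in Theorem \ref{CB} is independent of $\mu$. They are absorbed by taking first $\mu$ and then $\lambda$ large, and $\|\theta F\|^2$ is handled by \eqref{abs}.

In both cases, only $F_0$, $f_0$ and the local terms remain on the right. Fix $\mu$ and $\lambda$. For every $k$ we have $\rho^k\theta\le C_k(T-t)^3$, so \eqref{src} yields
\begin{equation}\label{mid}
\|\theta\tilde p\|+\|\theta\tilde q\|\le C\|q\|_{G_0}.
\end{equation}

\emph{Step 3. Times near zero.} Let $c(t)$ be smooth, equal to $1$ on $[0,T/2]$ and to $0$ on $[3T/4,T]$. The weight $\theta$ is bounded below on the support of $c'$. Theorem \ref{wp}(i) for $c\tilde p$, together with \eqref{src} and \eqref{mid}, gives
\[
\E\int_0^{T/2}\big(|\tilde p|^2_{\LL}+|\tilde P|^2_{\LL}\big)dt\le C\|q\|^2_{G_0}.
\]
Since $\tilde q(0)=0$, Theorem \ref{wp}(ii) gives the same bound for $\tilde q$ on $(0,T/2)$. On $(T/2,T)$ we have $\theta\ge e^{-M/(T-t)^2}$ for some $M$. Now \eqref{O} follows from \eqref{mid} and \eqref{out}.

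\emph{Step 4. The case of Theorem \ref{T3}\textup{(i)}.} Fix $t_0\in(0,T)$. For $t\ge t_0$, let $\bar p,\bar q$ be the conditional expectations of $p,q$ given $\cF_{t_0}$. As $\alpha$ is deterministic and $\beta=0$,
\[
\bar p_t=(A+\alpha)\bar p,\qquad\bar q_t=-(A+\alpha)\bar q+\chi_1\bar p .
\]
Use Proposition \ref{match} on $(t_0,T)$, as in Remark \ref{shift}, and absorb the zero order terms. Lemma \ref{loc} and Jensen's inequality then give
\[
\E\int_{t_0}^T|\theta\bar p|^2_{\LL}\,dt\le C\|q\|^2_{G_0},
\]
with $C,\lambda,\mu$ independent of $t_0$. On the middle third of $(t_0,T)$ we have $\theta\ge e^{-C/(T-t_0)^2}$. Also $\E|p(t_0)|^2_{\LL}\le C\E|\bar p(t)|^2_{\LL}$ for $t\ge t_0$. Combining this with Theorem \ref{wp} on $(0,t_0)$, we find
\[
\E|q(t_0)|^2_{\LL}\le C\,\E|p(t_0)|^2_{\LL}\le Ce^{C/(T-t_0)^2}\|q\|^2_{G_0}.
\]
Dividing by the exponential and integrating in $t_0$ gives \eqref{O}.
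\end{proof}

\section{Existence of controls: Proofs of Theorems \ref{T1}, \ref{T2}(i) and \ref{T3}(i)}\label{s5}
Let $M$ be given by Proposition \ref{obs}, and suppose that $\|e^{M/(T-t)^2}\xi\|<\infty$. The restrictions $q|_{Q_0}$ of the solutions of \eqref{adj} form a linear subspace of $L^2_\cF(0,T;L^2(G_0))$. By \eqref{O}, the map
\[
q|_{Q_0}\longmapsto-\E\int_0^T\langle\xi,q\rangle\,dt
\]
is well defined on this subspace, with norm at most $C\|e^{M/(T-t)^2}\xi\|$. Extend it to the whole space with the same norm, and let $u$ be its Riesz representative. Then $u$ obeys the bound in Definition \ref{def} and satisfies \eqref{mom}. By Proposition \ref{red}, it insensitizes $\Phi$.\qed

\section{Nonexistence of controls: Proofs of Theorems \ref{T3}(ii) and \ref{T2}(ii)}\label{s6}
Assume that $\partial\cS\not\subset\overline{G_0}$. We first show that observability fails if the backward equation may be forced in a ball outside $\cS$. We then realize such a forcing as a term $a_2P$ with $a_2$ small.

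Fix $x_*\in\partial\cS\setminus\overline{G_0}$. Choose a relatively open neighbourhood $D$ of $x_*$ in $\overline G$ such that $D\cap G$ is connected and $\overline D\cap\overline{G_0}=\emptyset$. Then $D$ meets $\OO_1\cup\OO_2$, and there is an open ball $B$ with $\overline B\subset(D\cap G)\setminus\cS$. Put
\[
\mathcal X=(A+1)^{-1}C_c^\infty(B)\subset\HH^2 .
\]
For $k\in\mathcal X$, let $w_k$ solve
\[
\partial_tw_k+Aw_k=e^{-t}\chi_1k,\qquad w_k(0)=\chi_2k .
\]

\subsection{Two deterministic lemmas}

\begin{lm}\label{runge}
For every $\varepsilon>0$ there is $k\in\mathcal X$ with $|w_k|_{L^2(0,T/4;\LL)}=1$ and $|w_k|_{L^2(Q_0)}\le\varepsilon$.
\end{lm}
\begin{proof}
For $s\in\R$ let $R_s=(A+1+\mathrm is)^{-1}$, and set $|k|_*=|R_0\chi_1k|_{\LL}+|R_0\chi_2k|_{\LL}$.

\emph{Step 1. A lower bound.} Integrating the equation gives
\[
R_0w_k(t)+AR_0\int_0^tw_k\,ds=R_0\chi_2k+(1-e^{-t})R_0\chi_1k .
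\]
The functions $1$ and $1-e^{-t}$ are linearly independent on $(0,T/4)$. Hence
\begin{equation}\label{low}
|k|_*\le C|w_k|_{L^2(0,T/4;\LL)} .
\end{equation}

\emph{Step 2. An upper bound.} For $h\in\LL$ put $[h]^2=\int_0^\infty|e^{-t(A+1)}h|^2_{L^2(G_0)}dt\le|h|^2_{\LL}$. By Duhamel's formula, $|w_k|_{L^2(Q_0)}\le C([\chi_1k]+[\chi_2k])$.

Choose $\zeta,\zeta_1\in C^\infty(\overline G)$ with $\zeta=1$ on $D$, $\zeta_1=1$ near the support of $\zeta$, and $\zeta_1=0$ on $G_0$. On the complexification of $\LL$, consider the compact operators
\[
T_s=[A,\zeta]R_{-s}\chi_{G_0}=[A,\zeta]R_{-s}[A,\zeta_1]R_{-s}\chi_{G_0}.
\]
The second expression follows from $[A,\zeta]=[A,\zeta]\zeta_1$ and $\zeta_1\chi_{G_0}=0$. The norm of $R_s:\LL\to\HH^1$ is at most $C(1+|s|)^{-1/2}$, so that of $T_s$ is at most $C(1+|s|)^{-1}$. Since $\chi_{G_0}\zeta=0$, we have $\chi_{G_0}R_s\zeta=T_s^*R_s$. If $\Pi_nh=0$, Plancherel's theorem gives
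\[
[\zeta h]^2\le\frac1{2\pi}\int_\R\big|T_s^*(1-\Pi_n)\big|^2_{\mathcal L(\LL)}\,ds\ |R_0h|^2_{\LL}.
\]
By compactness and dominated convergence, the integral tends to zero as $n\to\infty$. Also $[(1-\zeta)h]\le C|\chi_{\overline G\setminus D}h|_{\LL}$. So there is $n=n(\varepsilon)$ such that
\begin{equation}\label{up}
|w_k|_{L^2(Q_0)}\le\varepsilon|k|_*+C|\chi_{\overline G\setminus D}k|_{\LL}\qquad\text{if }\Pi_n\chi_1k=\Pi_n\chi_2k=0,
\end{equation}
with $C$ independent of $\varepsilon$.

\emph{Step 3. Runge approximation.} We use the duality argument of Lax \cite{Lax}. Let $J=2n+1$, and fix $i$ with $D\cap\OO_i\ne\emptyset$. Choose $\phi_1,\dots,\phi_J\in C^\infty(\overline G)$, supported in $D$, as follows.
\begin{enumerate}[(a)]
\item If $D\cap\cO_i\neq\emptyset$, they are nonnegative, nonzero, and supported in disjoint closed balls $B_j\subset D\cap\cO_i$.
\item Otherwise, their traces are linearly independent and supported in $\cO_{\Gamma i}$. In this case $\chi_i\phi_j=(0,\phi_j|_\Gamma)$.
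\end{enumerate}
We claim that the closure of
\begin{equation}\label{range}
\Big\{\big((\langle\chi_i\phi_j,k\rangle)_{j\le J},\ \chi_{\overline G\setminus D}k\big):k\in\mathcal X\Big\}\subset\R^J\times\LL
\end{equation}
contains $\R^J\times\{0\}$. Let $(c,h)$ be orthogonal to \eqref{range}; we must show that $c=0$. Put
\[
v=R_0\Big(\sum_jc_j\chi_i\phi_j+\chi_{\overline G\setminus D}h\Big)\in\HH^2 .
\]
Orthogonality means that $v=0$ in $B$.

In case (a), $\Delta v=v$ in $(D\cap G)\setminus\bigcup_jB_j$. This set contains $B$ and is connected, because $N\ge2$. By analyticity, $v$ vanishes on it. Hence $(1-\Delta)(\chi_{B_j}v)=c_j\phi_j$ in $\R^N$, and testing with $e^{x_1}$ gives $c_j=0$. In case (b), analyticity gives $v=0$ in $D\cap G$. The trace and normal derivative of $v$ then vanish on $D\cap\Gamma$, and the surface equation gives $\sum_jc_j\phi_j|_\Gamma=0$. Again $c=0$, and the claim is proved.

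For $\delta>0$, take $k_1,\dots,k_J\in\mathcal X$ whose images in \eqref{range} lie within $\delta$ of the standard basis vectors of $\R^J\times\{0\}$. Note that $|\langle\chi_i\phi_j,k\rangle|\le|(A+1)\phi_j|_{\LL}|k|_*$. For small $\delta$, every $k=\sum_jc_jk_j$ therefore satisfies
\[
|c|\le C_J|k|_*,\qquad|\chi_{\overline G\setminus D}k|_{\LL}\le\sqrt J\,\delta|c|\le\varepsilon|k|_*,
\]
where $C_J$ is independent of $\delta$. Since $J>2n$, some $c\neq0$ satisfies the linear constraints in \eqref{up}. For the corresponding $k$, we have $|k|_*>0$, and \eqref{low} and \eqref{up} give $|w_k|_{L^2(Q_0)}\le C\varepsilon|w_k|_{L^2(0,T/4;\LL)}$. Normalize $k$ and rename $\varepsilon$.
\end{proof}

The second lemma gives an approximate solution of the backward heat equation that is supported in $\overline B$ and whose error is dominated by its initial value.

\begin{lm}\label{wkb}
Let $m\in\mathbb N$. There are $\kappa\in C^\infty([0,T]\times\R^N)$ and $H\in C^1([0,T];C^m(\R^N))$, both vanishing for $x\notin B$, such that $\phi=\kappa(0,\cdot)$ is positive in $B$ and
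\[
\kappa_t+\Delta\kappa=\phi H .
\]
\end{lm}
\begin{proof}
As $T$ is arbitrary, translation and parabolic scaling reduce the problem to the unit ball. Put $d=1-|x|^2$, $\phi=e^{-1/d}$ and $V=4|x|^2d^{-4}$. In $B$,
\[
\phi^{-1}(\partial_t+\Delta)(\phi b)=(\partial_t+V)b+\mathcal Lb,\qquad\mathcal Lb=\Delta b-2\nabla(d^{-1})\cdot\nabla b-b\,\Delta(d^{-1}).
\]
For $j\in\mathbb Z$, let $\mathcal P_j$ be the linear span of the functions
\[
\pi(x)\,d^{\,j}\,(t/d^4)^l\,e^{-Vt},\qquad\pi\text{ a polynomial},\quad l=0,1,2,\dots
\]
Each element of $\mathcal P_j$ is $O(d^{\,j})$ on $[0,T]\times B$, since $V\ge d^{-4}$ for $|x|\ge1/2$. The operators $\partial_{x_i}$, $\mathcal L$ and $\partial_t$ map $\mathcal P_j$ into $\mathcal P_{j-1}$, $\mathcal P_{j-3}$ and $\mathcal P_{j-4}$, respectively. If $h\in\mathcal P_j$, direct integration shows that the solution of $(\partial_t+V)b=h$, $b(0)=0$, lies in $\mathcal P_{j+4}$.

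Define $b^{(0)}=e^{-Vt}$ and $(\partial_t+V)b^{(j+1)}=-\mathcal Lb^{(j)}$, $b^{(j+1)}(0)=0$. Then $b^{(j)}\in\mathcal P_j$. With $n=m+12$, set
\[
\kappa=\phi\sum_{j=0}^nb^{(j)},\qquad H=\mathcal Lb^{(n)}\in\mathcal P_{m+9},
\]
and extend both by zero. The required identity follows by telescoping. All derivatives of $\kappa$ tend to zero at the unit sphere. So do the derivatives of $H$ of order at most $2$ in $t$ and at most $m$ in $x$, since they lie in $\mathcal P_1$.
\end{proof}

\subsection{Construction of the coefficient}
As in the classical counterexamples to unique continuation, such as \cite{Plis}, the coefficient is obtained by dividing an error by a quantity that dominates it. Here that quantity is the martingale integrand.

\begin{proof}[Proof of Theorem \ref{T3}\textup{(ii)}]
Put $t_1=T/2$. Fix $k=(A+1)^{-1}f\in\mathcal X$ and $\delta\in(0,T/4)$.

\emph{Step 1. A solution of the backward equation.} For $t\le t_1-\delta$, let $p=P=0$. For $t_1-\delta<t\le t_1$, let
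\[
p(t)=\frac{W(t)-W(t_1-\delta)}{\sqrt\delta}\,e^{-(t_1-t)A}k,\qquad P(t)=\frac1{\sqrt\delta}\,e^{-(t_1-t)A}k .
\]
Then $dp=Ap\,dt+P\,dW$ on $[0,t_1]$, and we set $a_2=0$ there. We have $p(t_1)=\vartheta k$, where $\vartheta=\delta^{-1/2}(W(t_1)-W(t_1-\delta))$ is a standard Gaussian variable.

On $[t_1,T]$, let $X$ solve
\[
dX=h\,dW,\qquad X(t_1)=0,\qquad h(t)=\frac1\delta\Big(1+|\vartheta|+|X(t)|+\int_{t_1}^t|X(s)|\,ds\Big).
\]
This is a Lipschitz system for the pair $(X,\int_{t_1}^t|X|\,ds)$, so it has a unique square integrable solution. With $\kappa,\phi,H$ from Lemma \ref{wkb}, define for $t>t_1$
\[
p(t)=\vartheta e^{-(t-t_1)}k+\int_{t_1}^t\kappa(t-s)\,dX(s),\qquad P(t)=h(t)\phi,
\]
and
\[
a_2(t)=\frac1{h(t)}\Big(H(0)X(t)+\int_{t_1}^tH_t(t-s)X(s)\,ds-\vartheta e^{-(t-t_1)}\frac f\phi\Big).
\]
The first two terms in the bracket add up to $\int_{t_1}^tH(t-s)\,dX(s)$. Since $-k=Ak-f$ and $\kappa_t=A\kappa+\phi H$, we obtain
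\[
dp=(Ap+a_2P)\,dt+P\,dW\qquad\text{on }[0,T].
\]
Moreover $f/\phi\in C_c^\infty(B)$, so the definition of $h$ gives
\begin{equation}\label{small}
|a_2(t)|_{C^m(\overline G)}\le C_k\,\delta
\end{equation}
with a deterministic constant $C_k$ independent of $\delta$ and $t$.

\emph{Step 2. The forward component.} Let $q$ solve the second equation in \eqref{adj}, with $\alpha=0$ and $\beta=(a_2,0)$. It vanishes before $t_1-\delta$. On $[t_1-\delta,t_1]$,
\[
q(t)=\int_{t_1-\delta}^te^{-(t-s)A}\chi_1p(s)\,ds+\frac1{\sqrt\delta}\int_{t_1-\delta}^te^{-(t-s)A}\chi_2e^{-(t_1-s)A}k\,dW(s).
\]
By It\^o's isometry, $\E|q(t)|^2_{\LL}$ is bounded there uniformly in $\delta$. By strong continuity of the semigroup, $\E|q(t_1)-\vartheta\chi_2k|^2_{\LL}\to0$ as $\delta\to0$.

For $t>t_1$ we have $\chi_1p=\vartheta e^{-(t-t_1)}\chi_1k$ and $\chi_2P=0$, because $\overline B\cap\cS=\emptyset$. Hence $r(t)=q(t)-\vartheta w_k(t-t_1)$ solves
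\[
dr=-Ar\,dt-a_2\big(r+\vartheta w_k(t-t_1)\big)dW .
\]
By \eqref{small} and the energy estimate, $\sup_{t\ge t_1}\E|r(t)|^2_{\LL}\to0$. Consequently, as $\delta\to0$,
\[
\|q\|_{G_0}\to|w_k|_{L^2((0,T/2)\times G_0)},\qquad\E\int_{T/2}^{3T/4}|q|^2_{\LL}\,dt\to|w_k|^2_{L^2(0,T/4;\LL)} .
\]
Choose first $k$ by Lemma \ref{runge}, and then $\delta$. For each $n\ge1$ we get a coefficient $a_2^n$, bounded by $\varepsilon$ in $C^m(\overline G)$, and a solution $(p_n,P_n,q_n)$ of the corresponding system \eqref{adj} with
\begin{equation}\label{bad}
\|q_n\|_{G_0}\le\frac1n,\qquad\E\int_{T/2}^{3T/4}|q_n|^2_{\LL}\,dt\ge\frac14 .
\end{equation}

\emph{Step 3. One coefficient for all $n$.} These processes vanish on $[0,T/4]$ and depend only on the increments of $W$ after $T/4$. They are therefore independent of $\cF_{T/4}$. Take disjoint events $E_n\in\cF_{T/4}$ of positive probability, and put
\[
a_2=\sum_{n\ge1}\chi_{E_n}a_2^n .
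\]
This coefficient is adapted and bounded by $\varepsilon$ in $C^m(\overline G)$. Each triple $\mathbb P(E_n)^{-1/2}\chi_{E_n}(p_n,P_n,q_n)$ solves \eqref{adj} with this same $a_2$. By independence, its last component $\hat q_n$ still satisfies \eqref{bad}.

On the Hilbert space of sources vanishing for $t\notin(T/2,3T/4)$, consider the functionals
\[
\xi\longmapsto n\,\E\int_0^T\langle\xi,\hat q_n\rangle\,dt .
\]
Their norms are at least $n/2$. By the Banach--Steinhaus theorem, the set of $\xi$ at which they remain bounded is meagre. If $\xi$ admits an insensitizing control $u$, then \eqref{mom} and \eqref{bad} bound all their values at $\xi$ by $\|u\|_{G_0}$. So $\xi$ belongs to that meagre set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}\textup{(ii)}]
Here $\cS=\overline\OO$. Since $\OO$ is the interior of its closure, $\partial\cS=\partial\OO$, and Theorem \ref{T3}(ii) applies.
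\end{proof}

\section{Conclusion and further comments}
For a sentinel carried by one regular open region, a single drift control insensitizes \eqref{state} for all bounded adapted coefficients when the control region contains the boundary of that region. It does not when the closure of the control region misses a point of that boundary. Measuring the martingale integrand in the whole bulk makes the usual overlap condition sufficient again. The following questions are not answered here.
\begin{enumerate}
\item Theorem \ref{T2} does not cover the borderline case in which $\partial\OO$ lies in $\overline{G_0}$ but not in $G_0$.
\item For general coefficients, some configurations with two different regions are undecided. An example is $\OO_1=\overline G$ with $\OO_2$ a small ball.
\item The weight in property (I) has exponent $2$, whereas the forward result of \cite{BBEO} has exponent $1$. Our proof uses this through the bound on $\ell_t$ in \eqref{w}. We do not know whether the exponent can be lowered.
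\item The coefficient in Theorem \ref{T3}(ii) is random. In view of \cite{HL}, one may ask whether a deterministic coefficient produces the same obstruction.
\end{enumerate}

\end{document}
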